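\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\large{\bf Best Approximate Solutions for Generalized Nash Games\\
through the Finite Dimensional Kakutani Theorem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{3mm}

\noindent{\bf Abstract:}
In this article, we give an elementary proof of the theorem of Sultana and Valecha on best approximate solutions for generalized Nash games with infinitely many players and non-self constraint maps. The original proof depends on a generalized maximum theorem, the upper semi-continuity of metric projections and Lassonde's fixed point theorem for compositions of set-valued maps. We replace the strategy sets by a polytope and the semi-norms by finitely many linear functionals. One application of Kakutani's theorem in a Euclidean space and one passage to the limit then give the solution. The argument shows that local convexity is not needed, and it also covers quasi-optimization problems.

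\section{Introduction}

The \textit{generalized Nash equilibrium problem} (GNEP), which goes back to Debreu \cite{debreu}, describes a game in which the choices of the rivals determine what each player is allowed to do. Given the strategies $x_{-i}$ of the others, player $i$ maximizes a payoff $u_i(x_{-i},\cdot)$ over a feasible set $F_i(x_{-i})$, classically contained in the strategy set $X_i$. Tian and Zhou \cite{tian} obtained equilibria of such games for infinitely many players under a weak form of lower semi-continuity.

If $F_i(x_{-i})$ may leave $X_i$, an equilibrium need not exist. Aussel, Sultana and Vetrivel \cite{aussel} introduced projected solutions to treat this case in Euclidean spaces. Sultana and Valecha \cite{sv} defined the related best approximate solutions in topological vector spaces (t.v.s.) and proved the following result, whose terms are recalled in Sections \ref{sec2} and \ref{sec3}.

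\begin{theorem}\label{thmSV}\cite[Theorem 4.1]{sv}
Let $I$ be a set of players of any cardinality. For each $i\in I$, let $p_i$ be a continuous semi-norm on a locally convex Hausdorff t.v.s.\ $Y_i$, and let $X_i\subseteq Y_i$ be non-empty, convex and approximatively compact with respect to $p_i$. Assume that for each $i\in I$,
\begin{itemize}
\item[(a)] $u_i:Y_{-i}\times Y_i\to\mathbb R$ is upper semi-continuous, and quasi-concave in $y_i$;
\item[(b)] $F_i:X_{-i}\to 2^{Y_i}$ is upper semi-continuous with non-empty closed convex values, and $\overline{F_i(X_{-i})}$ is compact;
\item[(c)] $u_i$ is feasible path transfer lower semi-continuous in $x_{-i}$ with respect to $F_i$.
\end{itemize}
Then $GNEP(F_i,u_i)_{i\in I}$ has a best approximate solution.
\end{theorem}

The proof in \cite{sv} finds a fixed point of $Pr\circ M$, where $M$ is the best response map and $Pr$ is the metric projection. It quotes four results. Three of them show that the two factors are upper semi-continuous: the maximum theorem of \cite{tian}, a theorem on metric projections (see \cite{reich}) and a theorem on products of set-valued maps. The fourth is Lassonde's fixed point theorem \cite{lassonde}, which is invoked because the values of $Pr\circ M$ need not be convex.

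Other methods are known in more special settings. Bueno and Cotrina \cite{bueno} obtain projected solutions for finitely many players in Banach spaces from Himmelberg's theorem \cite{himmelberg}. In Euclidean spaces, the composition can be replaced by the product $Pr\times M$, as in \cite[Theorem 4.2]{sv2}, or the projection can be assigned to an extra player, as in \cite[Section 3.3]{calderon}. These two arguments use that the convex hull of a compact set is relatively compact, which can fail in the incomplete spaces allowed by Theorem \ref{thmSV}. For a single semi-norm, the underlying problem belongs to the best approximation theory developed by Fan \cite{fan}, Reich \cite{reich}, Sehgal and Singh \cite{singh} and Park \cite{park}.

Our aim is to prove Theorem \ref{thmSV} in full without any of the four quoted results, and without any infinite dimensional fixed point theorem. The main observation is that, on a compact set, a semi-norm is determined up to $\epsilon$ by a linear map $L$ into some $\mathbb R^n$. Since $L$ preserves convexity, we may work with $L(M(x))$ in place of $M(x)$, and Kakutani's original theorem applies. We never form the projection onto $X_i$, and we use approximative compactness only in the final limit.

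Section \ref{sec2} recalls the solution concept, and Section \ref{sec3} lists the definitions and the three textbook facts that we use. The proof is given in Section \ref{sec41}. Section \ref{sec42} treats quasi-optimization problems.

\section{Concept of Best Approximate Solution}\label{sec2}

All vector spaces are regarded as real. For $i\in I$, let $X_i$ be a non-empty subset of a t.v.s.\ $Y_i$ with a continuous semi-norm $p_i$. The sets
$$X=\prod_{i\in I}X_i,\quad Y=\prod_{i\in I}Y_i,\quad X_{-i}=\prod_{j\neq i}X_j,\quad Y_{-i}=\prod_{j\neq i}Y_j$$
carry the product topologies. We write
$$d_i(y_i)=\inf_{x_i\in X_i}p_i(y_i-x_i).$$
This function is continuous, since $|d_i(y_i)-d_i(y_i')|\le p_i(y_i-y_i')$.

\begin{definition}\label{def}\cite{sv}
Let $u_i:Y\to\mathbb R$ and $F_i:X_{-i}\to2^{Y_i}$ be given for $i\in I$. A point $\tilde x\in X$ is a \textit{best approximate solution} of $GNEP(F_i,u_i)_{i\in I}$ if there is $\tilde y\in Y$ such that, for every $i\in I$,
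\begin{itemize}
\item[(i)] $p_i(\tilde y_i-\tilde x_i)=d_i(\tilde y_i)$;
\item[(ii)] $\tilde y_i\in F_i(\tilde x_{-i})$ and $u_i(\tilde x_{-i},\tilde y_i)\ge u_i(\tilde x_{-i},z_i)$ for all $z_i\in F_i(\tilde x_{-i})$.
\end{itemize}
\end{definition}

Thus each player uses a point of $X_i$ that is nearest to one of that player's best responses.

\section{Preliminaries}\label{sec3}

\subsection{Basic Notations and Definitions}

Let $U$ and $V$ be topological spaces. A map $K:U\to2^V$ is \textit{upper semi-continuous} if $\{u\mid K(u)\subseteq W\}$ is open for every open $W\subseteq V$. It is \textit{continuous} if, in addition, $\{u\mid K(u)\cap W\ne\emptyset\}$ is open for every open $W$. Its \textit{graph} is $\{(u,v)\mid v\in K(u)\}$. A real function $f$ is \textit{upper semi-continuous} if all the sets $\{f\ge c\}$ are closed, and \textit{quasi-concave} if they are all convex.

\begin{definition}\cite{tian}
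A function $f:U\times V\to\mathbb R$ is \textit{feasible path transfer lower semi-continuous} in $u$ with respect to $K$ if the following holds. Whenever $v\in K(u)$ and $\epsilon>0$, every $u'$ in some neighbourhood of $u$ admits $v'\in K(u')$ with $f(u,v)<f(u',v')+\epsilon$.
\end{definition}

\begin{definition}
Let $p$ be a continuous semi-norm on a t.v.s.\ $V$. A set $U\subseteq V$ is \textit{approximatively compact} with respect to $p$ if, for each $v\in V$, every net $(u^\alpha)$ in $U$ with $p(v-u^\alpha)\to\inf_{u\in U}p(v-u)$ has a subnet converging to a point of $U$.
\end{definition}

\subsection{Three Classical Facts}

\begin{theorem}[Kakutani \cite{kakutani}]\label{kak}
Let $D$ be a non-empty compact convex subset of a Euclidean space. If $T:D\to2^D$ has a closed graph and non-empty convex values, then $w\in T(w)$ for some $w\in D$.
\end{theorem}

This applies in every finite dimensional Hausdorff t.v.s., since such a space is linearly homeomorphic to a Euclidean space.

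\begin{theorem}[Hahn--Banach, see {\cite[Theorem 3.3]{rudin}}]\label{hb}
Let $q$ be a semi-norm on a vector space $V$, and let $v\in V$. Then some linear functional $\varphi$ on $V$ satisfies $|\varphi|\le q$ and $\varphi(v)=q(v)$.
\end{theorem}

If $q$ is continuous, then so is every linear functional $\varphi$ with $|\varphi|\le q$.

A net in a set $S$ is \textit{universal} if, for each $A\subseteq S$, it is eventually in $A$ or eventually in $S\setminus A$.

\begin{theorem}[see {\cite[Section 11]{willard}}]\label{univ}
Every net has a universal subnet.
\end{theorem}

It is immediate from the definition that the image of a universal net under any function is universal. Also, a universal net with a subnet converging to $s$ itself converges to $s$, because it cannot be eventually outside a neighbourhood of $s$.

\section{Main results}

\subsection{Existence of Best Approximate Solutions for GNEP}\label{sec41}

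We prove Theorem \ref{thmSV} in the following slightly stronger form.

\begin{theorem}\label{main}
Let $I$ be any set of players. For each $i\in I$, let $Y_i$ be a Hausdorff t.v.s., not necessarily locally convex, with a continuous semi-norm $p_i$. Let $X_i\subseteq Y_i$ be non-empty, convex and approximatively compact with respect to $p_i$. If conditions {\rm(a)}, {\rm(b)} and {\rm(c)} of Theorem \ref{thmSV} hold for each $i\in I$, then $GNEP(F_i,u_i)_{i\in I}$ has a best approximate solution.
\end{theorem}

\begin{proof}
Put $C_i=\overline{F_i(X_{-i})}$. The product $C=\prod_{i\in I}C_i$ is compact.

\medskip
\noindent\textit{Step 1: Best responses.}
The upper semi-continuous function $u_i(x_{-i},\cdot)$ attains a maximum $m_i(x_{-i})$ on the compact set $F_i(x_{-i})$. Hence
$$M(x)=\{y\in C\mid y_i\in F_i(x_{-i})\text{ and }u_i(x_{-i},y_i)\ge m_i(x_{-i})\text{ for all }i\in I\}$$
is non-empty for every $x\in X$, and it is convex by (a) and (b).

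Condition (c), applied at a maximizer, says that $m_i$ is lower semi-continuous. So $u_i-m_i$ is upper semi-continuous, and the inequality above defines a closed set of pairs $(x,y)$. So does the condition $y_i\in F_i(x_{-i})$. Indeed, if it fails, then $y_i$ and the compact set $F_i(x_{-i})$ have disjoint open neighbourhoods, and the second contains $F_i(x'_{-i})$ for all $x'$ near $x$. Therefore the graph $G$ of $M$ is closed in $X\times C$.

\medskip
\noindent\textit{Step 2: For every finite $J\subseteq I$ and every $\epsilon>0$, there is $(x,y)\in G$ with}
\begin{equation}\label{approx}
0\le p_i(y_i-x_i)-d_i(y_i)<2\epsilon\quad\text{for all }i\in J.
\end{equation}
Put $q(y)=\sum_{i\in J}p_i(y_i)$ and $d(y)=\sum_{i\in J}d_i(y_i)$. As $X$ is a product, $d(y)=\inf_{a\in X}q(y-a)$. Thus the open sets $\{y\mid q(y-a)<d(y)+\epsilon\}$, $a\in X$, cover $C$. Take a finite subcover, and let $P\subseteq X$ be the convex hull of the corresponding points $a$. Then $P$ is compact and finite dimensional, and
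\begin{equation}\label{P}
\min_{a\in P}q(y-a)<d(y)+\epsilon\quad\text{for all }y\in C.
\end{equation}
By Theorem \ref{hb}, the open sets $\{v\mid q(v)<\varphi(v)+\epsilon\}$, where $\varphi$ is linear and $|\varphi|\le q$, cover the compact set $C-P=\{y-a\mid y\in C,\ a\in P\}$. A finite subcover gives a continuous linear map $L=(\varphi_1,\dots,\varphi_n):Y\to\mathbb R^n$ such that, in the maximum norm,
\begin{equation}\label{L}
\|Lv\|\le q(v)<\|Lv\|+\epsilon\quad\text{for all }v\in C-P.
\end{equation}

Let $B\subseteq\mathbb R^n$ be a closed ball containing $L(C)$. For $z\in B$, put
$$N(z)=\{x\in P\mid \|z-Lx\|\le\|z-La\|\text{ for all }a\in P\},$$
and define $T:P\times B\to2^{P\times B}$ by
$$T(x,z)=N(z)\times L(M(x)).$$
The set $N(z)$ consists of the minimizers of a continuous convex function on $P$, and $L$ is linear, so both factors are non-empty and convex. The graph of $N$ is closed, being defined by non-strict inequalities between continuous functions. The graph of $x\mapsto L(M(x))$ on $P$ is closed, being the image of the compact set $G\cap(P\times C)$ under $(x,y)\mapsto(x,Ly)$. Hence $T$ has a closed graph.

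By Theorem \ref{kak}, $T$ has a fixed point $(x,z)$. This means that $z=Ly$ for some $y\in M(x)$, and that $x\in N(Ly)$. By \eqref{L} and \eqref{P},
$$q(y-x)-\epsilon<\|Ly-Lx\|=\min_{a\in P}\|Ly-La\|\le\min_{a\in P}q(y-a)<d(y)+\epsilon.$$
So the non-negative numbers $p_i(y_i-x_i)-d_i(y_i)$, $i\in J$, have sum less than $2\epsilon$. This proves \eqref{approx}.

\medskip
\noindent\textit{Step 3: The limit.}
Direct the pairs $\alpha=(J,\epsilon)$ by increasing $J$ and decreasing $\epsilon$. Step 2 gives a net $(x^\alpha,y^\alpha)$ in $G$ such that
$$p_i(y_i^\alpha-x_i^\alpha)-d_i(y_i^\alpha)\to0\quad\text{for every }i\in I.$$
By Theorem \ref{univ}, we may pass to a universal subnet. Then $y^\alpha$ converges to some $\tilde y\in C$, because $C$ is compact. For each $i$, the continuity of $p_i$ and $d_i$ gives
$$d_i(\tilde y_i)\le p_i(\tilde y_i-x_i^\alpha)\le p_i(\tilde y_i-y_i^\alpha)+p_i(y_i^\alpha-x_i^\alpha)\longrightarrow d_i(\tilde y_i).$$
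By approximative compactness, a subnet of $(x_i^\alpha)$ converges to some $\tilde x_i\in X_i$, and then $p_i(\tilde y_i-\tilde x_i)=d_i(\tilde y_i)$. Being universal, the whole net $(x_i^\alpha)$ converges to $\tilde x_i$. This holds for every $i$, so $(x^\alpha,y^\alpha)\to(\tilde x,\tilde y)$ in $X\times C$. Since $G$ is closed, $\tilde y\in M(\tilde x)$. Both conditions of Definition \ref{def} are satisfied.
\end{proof}

\begin{remark}\label{rem}\leavevmode
\begin{itemize}
\item[(i)] Steps 2 and 3 use only that $M$ maps $X$ to non-empty convex subsets of a compact set $C\subseteq Y$, and that its graph is closed in $X\times C$.
\item[(ii)] The individual devices are known. Step 1 is the closed graph part of the maximum theorem of Berge, in the form due to Tian and Zhou \cite{tian}. Passing to a polytope through a finite subcover is Schauder's method; see Ha \cite{ha} for its use with set-valued maps without local convexity. The product form of $T$ comes from Kakutani's proof of von Neumann's intersection theorem \cite{kakutani}, and it is used for projected solutions in \cite{sv2}. The estimate in Step 3 is the usual one behind the upper semi-continuity of metric projections (see \cite{reich}). Our contribution is to combine these with the standard approximation \eqref{L}, which makes the response variable finite dimensional as well.
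\end{itemize}
\end{remark}

\subsection{Existence of Best Approximate Solutions for Quasi-Optimization Problems}\label{sec42}

Let $U$ be a non-empty subset of a t.v.s.\ $V$ with a continuous semi-norm $p$, and let $f:V\to\mathbb R$ and $K:U\to2^V$ be given. Following \cite{sv}, a point $\bar u\in U$ is a \textit{best approximate solution} of the quasi-optimization problem $QuOp(K,f)$ if some $\bar v\in K(\bar u)$ satisfies
$$p(\bar v-\bar u)=\inf_{u\in U}p(\bar v-u)\quad\text{and}\quad f(\bar v)=\max_{w\in K(\bar u)}f(w).$$
The same argument yields \cite[Theorem 4.7]{sv}, again without local convexity.

\begin{theorem}
Let $V$ be a Hausdorff t.v.s.\ with a continuous semi-norm $p$, and let $U\subseteq V$ be non-empty, convex and approximatively compact with respect to $p$. Assume that
\begin{itemize}
\item[(a)] $f:V\to\mathbb R$ is continuous and quasi-concave;
\item[(b)] $K:U\to2^V$ is continuous with non-empty closed convex values, and $\overline{K(U)}$ is compact.
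\end{itemize}
Then $QuOp(K,f)$ has a best approximate solution.
\end{theorem}

\begin{proof}
Put $C=\overline{K(U)}$ and $m(u)=\max_{w\in K(u)}f(w)$. For each real $c$, the set $\{m>c\}=\{u\mid K(u)\cap\{f>c\}\ne\emptyset\}$ is open, so $m$ is lower semi-continuous. As in Step 1, the map $M(u)=\{v\in K(u)\mid f(v)\ge m(u)\}$ has non-empty convex values and a closed graph in $U\times C$. By Remark \ref{rem}(i), Steps 2 and 3 apply with a single index, $X=U$ and $Y=V$. They give $\bar u\in U$ and $\bar v\in M(\bar u)$ with $p(\bar v-\bar u)=\inf_{u\in U}p(\bar v-u)$.
\end{proof}

\end{document}
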